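# Optimal Edge Concentration of Shifted Schur Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how tightly the largest part $\lambda_1$ of a strict partition can concentrate around an integer $L$ under a Hermitian shifted Schur measure. If the Miwa variables $t_1,t_3,\dots,t_{p-1}$ are chosen freely, depending on $L$, and the others vanish, then the smallest scale on which $\lambda_1-L$ has tails $e^{-\omega(x)}$ is, up to absolute constants,
$$L^{\frac1{p+1}}\int_1^{\min(L,e^p)}\frac{\omega(x)}{x^2}\,\mathrm dx .$$
Here $\omega$ is any function with $\omega(1)=1$, $\omega(x)/\sqrt x$ non-decreasing and $\omega(x)/x$ non-increasing. We deduce that the multicritical exponent $1/(p+1)$ is optimal, and show that $p$ of order at least $\log L$ is necessary and sufficient for bounded fluctuations. With unrestricted Miwa variables, the smallest scale for a bounded exponential moment is $\pi^{-2}(\log L-\log\log L)+O(1)$.

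## 1. Introduction

The largest part of a large random partition usually fluctuates on a scale much smaller than its size $L$. For the Plancherel measure this scale is $L^{1/3}$, by the theorem of Baik, Deift and Johansson [BDJ]. The same exponent is generic among Okounkov's *Schur measures* [Ok].

The scale can be reduced by tuning parameters. Le Doussal, Majumdar and Schehr [LMS] found higher-order edges for trapped fermions. Betea, Bouttier and Walsh [BBW] and Kimura and Zahabi [KZ] realised them by *multicritical Schur measures*, whose scale is $L^{1/(p+1)}$ for a fixed even integer $p$. Walsh [Wa] found that splitting the Fermi sea changes the limit law but leaves this exponent unchanged.

For strict partitions the corresponding model is the *shifted Schur measure* of Tracy and Widom [TW]. Its correlation functions are Pfaffians [Ma, WL], and its generic edge was identified in [TW, Ma]. The work closest to ours is that of Aida and Kimura [AK]. They fix $p$, impose a multicriticality and a non-degeneracy condition on finitely many real Miwa variables, and multiply these by a large common factor. They then obtain the $p$-Airy kernel in a window of size $L^{1/(p+1)}$. Their minimal example uses only $t_1,t_3,\dots,t_{p-1}$.

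This leaves open whether another choice of the same variables gives a narrower edge, and how narrow the edge can become when $p$ grows with $L$. For ordinary Schur measures nothing stops the narrowing. Indeed, the weight $s_{\lambda'}(q,\dots,q)^2$, with $L$ variables equal to $q\in(0,1)$, forces $\lambda_1\le L$ and gives $\lambda_1=L$ with probability $q^{2L}$, which can be arbitrarily close to $1$. We shall see that strict partitions behave differently.

### Summary of results

Let $\mathcal T_\infty$ be the set of complex sequences $t=(t_1,t_3,\dots)$ with $\sum n|t_n|^2<\infty$. For even $p\ge2$, let $\mathcal T_p$ consist of those with $t_n=0$ for $n>p$. The Hermitian shifted Schur measure is
$$\mathbb P(\lambda)=e^{-2\sum n|t_n|^2}\,2^{-l(\lambda)}\,|Q_\lambda(t)|^2 ,$$
where $\lambda$ is a strict partition of length $l(\lambda)$. Schur's $Q$-functions are normalised by $\sum_kQ_{(k)}z^k=\exp(2\sum t_nz^n)$. We put $\lambda_1=0$ for the empty partition.

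A *gauge* is a function $\omega$ on $[1,\infty)$ such that $\omega(1)=1$, $\omega(x)/\sqrt x$ is non-decreasing and $\omega(x)/x$ is non-increasing. For an integer $L\ge2$, let $W_\omega(L,p)$ be the infimum of the numbers $W>0$ for which some $t\in\mathcal T_p$ satisfies
$$\mathbb P(|\lambda_1-L|>xW)\le e^{-\omega(x)}\qquad\text{for all }x\ge1. \tag{1.1}$$
Write $\Lambda(X)=\int_1^X\omega(x)x^{-2}\,\mathrm dx$. Unless stated otherwise, $c$ and $C$ are positive absolute constants, which may change from line to line. In particular they do not depend on $L$, $p$, $t$ or $\omega$.

**Theorem 1.1** (Theorems 4.1 and 5.1). For every gauge $\omega$, every integer $L\ge2$ and every $p\in\{2,4,\dots,\infty\}$,
$$c\,L^{\frac1{p+1}}\Lambda(\min(L,e^p))\le W_\omega(L,p)\le C\,L^{\frac1{p+1}}\Lambda(\min(L,e^p)).$$

For large $L$ this gives the following orders of magnitude.

| $\omega(x)$ | $p\le\log L$ | $p\ge\log L$ |
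|---|---|---|
| $x^\beta$, with $\beta\in[\frac12,1)$ fixed | $L^{1/(p+1)}$ | $1$ |
| $x/(1+\frac12\log x)$ | $L^{1/(p+1)}\log p$ | $\log\log L$ |
| $x$ | $p\,L^{1/(p+1)}$ | $\log L$ |

The examples behind the upper bound are real, finitely supported, and non-degenerate in the sense of [AK]. They need not be multiples of one fixed sequence, and we do not identify limit laws for them.

The next bound requires no assumption on tails.

**Theorem 1.2** (Theorem 3.1). For even $p\ge 2$, all $t\in\mathcal T_p$ and all integers $L\ge1$, we have $\mathbb P(\lambda_1=L)\le CL^{-1/(p+1)}$.

**Corollary 1.3.** Let $p_L\in\{2,4,\dots,\infty\}$. One can choose $t^{(L)}\in\mathcal T_{p_L}$ so that the laws of $\lambda_1-L$ are tight, without rescaling, if and only if $\liminf p_L/\log L>0$. In that case, (1.1) can be achieved with $W$ independent of $L$ if and only if the gauge satisfies $\int_1^\infty\omega(x)x^{-2}\mathrm dx<\infty$.

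Indeed, by Theorem 1.2 tightness forces $L^{1/(p_L+1)}$ to be bounded, and the other assertions follow from Theorem 1.1. For exponential tails we locate the threshold up to an additive constant.

**Theorem 1.4** (Theorem 6.1). Let $W_L>0$. There exist $t^{(L)}\in\mathcal T_\infty$ with $\sup_L\mathbb E\,e^{|\lambda_1-L|/W_L}<\infty$ if and only if $\pi^2W_L\ge\log L-\log\log L-O(1)$.

The obstruction comes from the absence of even Miwa variables, which makes the wave function satisfy $\mathbb J(z)\mathbb J(-z)=1$. As a result, the part of $\mathbb J$ that governs the edge must be very small on half of the circle. By the theorems of Levinson, Cartwright and Beurling, a divergent logarithmic integral prevents a nonzero function with the corresponding one-sided Fourier decay from vanishing on such a set; see [Ko, Chapter VII] and [VJ]. We prove a quantitative statement of this kind, using the classical method of Fourier truncation and harmonic measure. The dependence on $p$ comes from Nazarov's form of the Turán lemma [Na].

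### Organisation of the paper

Section 2 relates the tails of $\lambda_1$ to the wave function. Section 3 proves Theorem 1.2. Sections 4 and 5 prove the lower and upper bounds of Theorem 1.1, and Section 6 proves Theorem 1.4. Appendix A collects the potential theory that we use.

## 2. Wave Function and Gap Probabilities

For $t\in\mathcal T_\infty$ put
$$\Phi(\theta)=4\operatorname{Im}\sum_{n\text{ odd}}\bar t_ne^{\mathrm in\theta},\qquad \mathbb J(e^{\mathrm i\theta})=e^{\mathrm i\Phi(\theta)}=\sum_{m\in\mathbb Z}J(m)e^{\mathrm im\theta},$$
with convergence in $L^2$. When $t$ has finite support we write $D=\Phi'$. For real $t$ this is $D(\theta)=4\sum nt_n\cos n\theta$. Since $\Phi$ is real and $\Phi(\theta+\pi)=-\Phi(\theta)$, on the unit circle we have
$$|\mathbb J|=1,\qquad \mathbb J(z)\mathbb J(-z)=1,\qquad J(-m)=(-1)^m\overline{J(m)}. \tag{2.1}$$
Define
$$K(a,b)=\tfrac12J(a)J(b)+\sum_{k\ge1}(-1)^kJ(a+k)J(b-k).$$
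Let $\epsilon_a=1$ for $a>0$ and $\epsilon_a=(-1)^a$ for $a<0$. For $S=\{a_1,\dots,a_n\}\subset\mathbb Z_{>0}$, let $M(S)$ be the skew-symmetric matrix indexed by $a_1,\dots,a_n,-a_n,\dots,-a_1$ whose entries above the diagonal are $\epsilon_a\epsilon_bK(a,b)$.

**Theorem 2.1** ([Ma, WL]; see [AK, Theorem 3.1]). We have $\mathbb P(S\subset\lambda)=\operatorname{Pf}M(S)$.

The case of finite support implies the general case. Under truncation of $t$, each $\mathbb P(\lambda)$ converges, and the limit has total mass $1$ by the Cauchy identity. So the measures converge in total variation. Meanwhile $\mathbb J$ converges in $L^2$, so $K$ converges entrywise.

In particular, for integers $a\ge1$ and $m\ge0$,
$$\rho(a):=\mathbb P(a\in\lambda)=\tfrac12|J(a)|^2+\sum_{k>a}|J(k)|^2,\qquad N(m):=\sum_{a>m}\rho(a)=\sum_{k\ge1}(k-\tfrac12)|J(m+k)|^2. \tag{2.2}$$
Thus $\rho$ is non-increasing, and $\rho\le\frac12$ by (2.1).

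The next lemma is a Pfaffian version of the familiar bound on gap probabilities of Hermitian determinantal processes.

**Lemma 2.2.** Let $I\subset\mathbb Z_{>0}$, $\nu=\sum_{a\in I}\rho(a)$ and $m\in\mathbb Z_{>0}\setminus I$. Then
$$\mathbb P(\lambda\cap I=\emptyset)\le e^{-\nu/2},\qquad \mathbb P(m\in\lambda,\ \lambda\cap I=\emptyset)\le3\rho(m)e^{-\nu/2}.$$

*Proof.* We may assume that $I$ is finite and, for the second bound, that $\rho(m)>0$. By (2.1),
$$\Gamma(a,b):=(-1)^bK(a,-b)=\tfrac12J(a)\overline{J(b)}+\sum_{k\ge1}J(a+k)\overline{J(b+k)}.$$
The translates of $J$ are orthonormal in $\ell^2(\mathbb Z)$, so $0\le\Gamma\le1$ and $\Gamma^2\le\Gamma$. For $a>0$ we have $\Gamma(a,a)=\rho(a)$ and $\Gamma(-a,-a)=1-\rho(a)$. Moreover, (2.1) gives $K(a,b)=-K(b,a)$ when $a+b\ne0$. Hence $M=M(S)$ satisfies
$$\sum_{b\ne-a}|M_{a,b}|^2\le\Gamma(a,a)-\Gamma(a,a)^2=\rho(|a|)\bigl(1-\rho(|a|)\bigr). \tag{2.3}$$

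Take $S=I$ or $S=I\cup\{m\}$. For $a\in S$, the Pfaffian of $M(S)$ is affine in the entry $M_{a,-a}=\rho(a)$, with coefficient $\operatorname{Pf}M(S\setminus\{a\})$. Let $X$ be the skew-symmetric matrix obtained by replacing this entry with $\rho(a)-1$ for each $a\in I$. By inclusion–exclusion, the probability in question is $|\operatorname{Pf}X|=|\det X|^{1/2}$.

For $a\in I$, the rows $\pm a$ of $X$ have squared norm at most $1-\rho(a)$, by (2.3). Hadamard's inequality now gives the first bound.

For the second, divide the rows and the columns $\pm m$ by $\sqrt{\rho(m)}$. By (2.3), the rows $\pm m$ then have squared norm at most $2$, and the squared norms of the other rows increase by at most $2$ in total. Hence $|\det X|\le2\rho(m)^2e^{1-\nu}$. ∎

Since $-2\log(1-q)\le3q$ for $0\le q\le\frac12$, it follows that
$$N(m)\le3\,\mathbb P(\lambda_1>m)\qquad\text{whenever }\mathbb P(\lambda_1>m)\le\tfrac12. \tag{2.4}$$

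The left tails of our examples will be controlled as follows.

**Lemma 2.3.** Let $t$ have finite support, $L\in\mathbb Z_{>0}$, $0<\ell\le1$ and $h\ge1/\ell$. If $|D(\theta)-L|\le h$ for $|\theta|\le2\ell$, then
$$\mathbb P(\lambda_1<L-Ch-x)\le e^{-\ell x/(8\pi)}\qquad(x\ge0).$$

*Proof.* Let $g(\theta)=e^{-\mathrm iL\theta}\mathbb J(e^{\mathrm i\theta})$, so that $|g'|=|D-L|$. For $|\theta|\le\ell$ and $|\phi|\le1/(4h)$ we have $|g(\theta-\phi)-g(\theta)|\le\frac14$.

Let $F_n$ be the Fejér kernel with spectrum in $(-n,n)$, where $n=\lceil32\pi h\rceil$. It satisfies $F_n(\phi)\le\pi^2/(n\phi^2)$ on $[-\pi,\pi]$. Hence $|g*F_n-g|\le\frac14+8\pi h/n\le\frac12$ on $[-\ell,\ell]$. By Parseval's identity,
$$\sum_{|k|<n}|J(L+k)|^2\ge\frac1{2\pi}\int_{-\pi}^\pi|g*F_n|^2\ge\frac{\ell}{4\pi}.$$
Thus $\rho(a)\ge\ell/(4\pi)$ for $1\le a\le L-n$.

If $L-n-x\le0$, the event $\lambda_1<L-n-x$ is empty. Otherwise, apply Lemma 2.2 to the integers in $[L-n-x,L-n]$. ∎

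## 3. Anti-Concentration of the Largest Part

In this section $p$ is finite and $t\in\mathcal T_p$.

**Theorem 3.1.** For every integer $L\ge1$, we have $\mathbb P(\lambda_1=L)\le CL^{-1/(p+1)}$.

We use Nazarov's theorem ([Na]; see also [Ja, §3.1]). If $f$ is a trigonometric polynomial with at most $n$ nonzero terms, and $E$ is a subset of the circle of normalised measure $\mu>0$, then $\sup|f|\le(14/\mu)^{n-1}\sup_E|f|$.

For $m\ge1$, the polynomial $D-m$ has at most $p+1$ terms and has mean $-m$. Therefore
$$\bigl|\{\theta\in[0,2\pi]:|D(\theta)-m|\le h\}\bigr|\le C(h/m)^{1/p}\qquad(h>0). \tag{3.1}$$
We combine this with integration by parts, as in van der Corput's lemma.

**Lemma 3.2.** Let $m\in\mathbb Z_{>0}$ and $T\ge m^{1/(p+1)}$. For every $2\pi$-periodic $C^1$ function $V$,
$$\left|\int_0^{2\pi}\mathbb J(e^{\mathrm i\theta})e^{-\mathrm im\theta}V(\theta)\,\mathrm d\theta\right|\le C\left(\frac Tm\right)^{1/p}\left(\|V\|_\infty+\frac{\|V'\|_\infty}T\right).$$

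*Proof.* Put $f=D-m$, $g=e^{-\mathrm im\theta}\mathbb J(e^{\mathrm i\theta})$ and $h=pT$. Since $g'=\mathrm ifg$,
$$g=\frac{h^2}{f^2+h^2}\,g-\mathrm i\,\frac f{f^2+h^2}\,g'.$$
Integrating the second term by parts, we bound $|\int gV|$ by
$$\bigl(h\|V\|_\infty+\|V'\|_\infty\bigr)\int_0^{2\pi}\frac{\mathrm d\theta}{\sqrt{f^2+h^2}}+\|V\|_\infty\int_0^{2\pi}\left|\Bigl(\frac f{f^2+h^2}\Bigr)'\right|\mathrm d\theta .$$
By (3.1) at the levels $2^jh$, and since $p\ge2$, the first integral is at most $Ch^{-1}(h/m)^{1/p}$.

A non-constant $f$ takes each value at most $2p$ times, and $x/(x^2+h^2)$ has total variation $2/h$ on $\mathbb R$. So the second integral is at most $4p/h=4/T$.

The lemma follows from $p^{1/p}\le2$ and $1/T\le(T/m)^{1/p}$. ∎

*Proof of Theorem 3.1.* Taking $V=1$ and $T=m^{1/(p+1)}$ gives $|J(m)|\le Cm^{-1/(p+1)}$. (For $p=2$ this is the classical uniform bound for Bessel functions; see [La].) With $w=L^{1/(p+1)}$, formula (2.2) yields
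$$\rho(L)\le\sum_{0\le k\le w}|J(L+k)|^2+\frac{2N(L)}w\le\frac{C(1+N(L))}w .$$
By Lemma 2.2, $\mathbb P(\lambda_1=L)\le3\rho(L)e^{-N(L)/2}\le C/w$. ∎

## 4. Lower Bound for the Edge Width

For $a,x\ge1$, every gauge satisfies
$$\sqrt a\,\omega(x)\le\omega(ax)\le a\,\omega(x),\qquad\Lambda(ax)\le\Lambda(x)+\log a. \tag{4.1}$$
In particular, $\omega$ is continuous and strictly increasing.

**Theorem 4.1.** Let $\omega$ be a gauge, $L\ge2$ an integer and $p\in\{2,4,\dots,\infty\}$. If $t\in\mathcal T_p$ satisfies (1.1), then
$$W\ge cL^{1/(p+1)}\Lambda(\min(L,e^p)).$$

We fix such $t$ and $W$ for the rest of the section. If $W<1$, then (1.1) would give $\rho(L)\ge1-e^{-1}>\frac12$. Hence $W\ge1$, and we may round $W$ up to an integer. We may also assume $W\le L/2$, because the claimed bound is at most $cL^{1/3}\log L$.

Put $\delta=(W/L)^{1/p}\le1$, with $\delta=1$ if $p=\infty$. Summing Theorem 3.1 over $[L-W,L+W]$, or using $W\ge1$ when $p=\infty$, we obtain
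$$W\ge cL^{1/(p+1)},\qquad W\delta\ge c. \tag{4.2}$$
We shall prove that
$$\Lambda(\min(L,e^p))\le CW\delta. \tag{4.3}$$
For $p=\infty$ this is the theorem. For finite $p$, raise (4.3) to the power $p/(p+1)$ and use $\Lambda(e^p)^{1/(p+1)}\le p^{1/(p+1)}\le2$.

### Truncations of the Wave Function

Let $m=L+9W$ and $u_k=J(m+k)$, and put
$$u(\theta)=\sum_ku_ke^{-\mathrm ik\theta}=e^{\mathrm im\theta}\mathbb J(e^{-\mathrm i\theta}).$$

**Lemma 4.2.** There is an absolute constant $A$ such that
$$\sum_{k>0}|u_k|\,e^{\omega(1+k/W)/3}\le A,\qquad\sum_{|k|\le10W}|u_k|^2\ge\frac1{40W}.$$

*Proof.* For $j\ge0$, the Cauchy–Schwarz inequality, (2.2) and (2.4) give
$$\Bigl(\sum_{jW<k\le(j+1)W}|u_k|\Bigr)^2\le N(L+(8+j)W)\le3e^{-\omega(8+j)}.$$
The first sum in the lemma is therefore at most $\sqrt3\sum_{j\ge0}e^{-\sqrt j/6}$.

Next, $\sum_{a\ge L-W}\rho(a)\ge\mathbb P(\lambda_1\ge L-W)\ge1-e^{-1}$, whereas $N(m)\le3e^{-3}<0.15$. Since $\rho$ is non-increasing,
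$$\sum_{k\ge-10W}|u_k|^2\ge\rho(L-W)\ge\frac{0.48}{11W}.$$
It remains to subtract $\sum_{k>10W}|u_k|^2\le N(m)/(10W)$. ∎

Let $\gamma_0,\gamma_1\in(0,1]$ be the absolute constants of Appendix A. Put $R=10/(\gamma_0\gamma_1)$ and $B=4(1+2A)$. For $j\ge0$ define $x_j$, $y_j$ and $v_j$ by
$$\omega(x_j)=R^j,\qquad y_j=\frac{R^j}{18x_jW},\qquad v_j(\zeta)=\sum_{k\le x_jW}u_ke^{-\mathrm ik\zeta}\quad(\operatorname{Im}\zeta>0).$$
By (4.1), $Rx_j\le x_{j+1}\le R^2x_j$. In particular, $y_j$ is non-increasing and $1/(18R^jW)\le y_j\le1/(18W)$.

The part of $v_j$ with $k\le0$ has boundary values bounded by $1+A$, so it is bounded by $1+A$ in the upper half-plane. For $0<k\le x_jW$, the monotonicity of $\omega(x)/x$ gives $3ky_j\le\omega(1+k/W)/6$. Hence, for $j\ge1$, Lemma 4.2 gives
$$|v_j|\le B/4,\qquad|v_j-v_{j-1}|\le Ae^{-R^{j-1}/6}\qquad\text{for }0<\operatorname{Im}\zeta\le3y_j, \tag{4.4}$$
$$\Bigl|\sum_{k>x_jW}u_ke^{-\mathrm ik\zeta}\Bigr|\le Ae^{-R^j/3}\qquad\text{for }\operatorname{Im}\zeta\le0. \tag{4.5}$$

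For $j\ge1$, the function $H_j=\log(B/|v_j|)$ is positive and superharmonic in the strip of (4.4). Set
$$a_j(\theta)=\min\{1,\ 6R^{1-j}H_j(\theta+\mathrm iy_j)\},\qquad\Delta_j=\int_0^{2\pi}(1-a_j(\theta))\,\mathrm d\theta .$$
Thus $\Delta_j$ measures the set on which $v_j$ fails to be very small. The next lemma shows that this set shrinks as $j$ decreases, but cannot disappear early.

**Lemma 4.3.** Let $j,n\ge1$.

1. If $\Delta_{j+1}\le\pi$, then $\Delta_j\le\max(0,\Delta_{j+1}-y_j/4)$.
2. If $\Delta_j=0$, then $j\le CW\delta$.
3. If $\Delta_n\le\pi$, then $\Lambda(x_n)\le CW(\Delta_n+\delta)$.

*Proof.* (1) On the line $\operatorname{Im}\zeta=y_{j+1}$, (4.4) gives
$$|v_j|/B\le e^{-H_{j+1}}+\tfrac14e^{-R^j/6}.$$
The larger of the two terms, say $\mu$, is at most $\frac14$, so their sum is at most $\sqrt\mu$. Hence $H_j(\theta+\mathrm iy_{j+1})\ge R^ja_{j+1}(\theta)/12$.

Let $b(\theta)$ be the average of $a_{j+1}$ over $[\theta-y_j,\theta+y_j]$. Lemma A.1 and $\gamma_0R\ge10$ give
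$$a_j\ge\min(1,4b)\ge b.$$
The function $b$ has the same integral as $a_{j+1}$, so $\max b\ge\frac12$. Also $|b'|\le1/(2y_j)$.

If $b\ge\frac14$ everywhere, then $\Delta_j=0$. Otherwise $\frac14\le b\le\frac12$ on an interval of length at least $y_j/2$. On that interval $a_j-b\ge\frac12$, which proves (1).

(2) Put $V(\theta)=v_j(\theta+\mathrm iy_j)$. By hypothesis $\|V\|_\infty\le Be^{-R^{j-1}/6}$. Cauchy's estimate and (4.4) give $\|V''\|_\infty\le2By_j^{-2}$. The inequality $\|V'\|_\infty^2\le4\|V\|_\infty\|V''\|_\infty$ then yields $\|V'\|_\infty\le CWR^je^{-R^{j-1}/12}$. Since $x_j\ge10$,
$$\frac cW\le\sum_{k\le x_jW}|u_k|^2e^{ky_j}=\frac1{2\pi}\int_0^{2\pi}u\overline V\,\mathrm d\theta\le C\delta R^je^{-R^{j-1}/12}.$$
The first inequality is Lemma 4.2. The last is trivial for $p=\infty$. For finite $p$ it is Lemma 3.2, after the reflection $\theta\mapsto-\theta$, with $T=CW$. This choice of $T$ is allowed by (4.2) and $L\le m\le6L$. We conclude that $CW\delta\ge R^{-j}e^{R^{j-1}/12}\ge cj$.

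(3) Let $i$ be the largest index in $[1,n]$ with $\Delta_i=0$, or $i=0$ if there is none. By (2) and (4.2),
$$\Lambda(x_{i+1})\le\log x_{i+1}\le2(i+1)\log R\le CW\delta.$$
Downward induction with (1) gives $\sum_{i<j<n}y_j\le4\Delta_n$. Finally, $\Lambda(x_{j+1})-\Lambda(x_j)\le R^{j+1}/x_j=18RWy_j$. Summing over $i<j<n$ proves (3). ∎

*Proof of Theorem 4.1.* We prove (4.3) by bounding a suitable $\Delta_n$. Let $\delta_0\in(0,1)$ be a small absolute constant, to be fixed in Case 2.

*Case 1.* $\delta\ge\delta_0$. It suffices to show $\Lambda(L)\le CW$. Let $n\ge0$ be maximal with $x_nW\le L$. By (4.1),
$$\Lambda(L)\le\Lambda(x_n)+\log(R^2W),$$
so we may assume $n\ge1$.

By (2.1), $u(\theta)u(\theta+\pi)=(-1)^me^{2\mathrm im\theta}$. Therefore, by (4.5), the function
$$v_n(\zeta)v_n(\zeta+\pi)-(-1)^me^{2\mathrm im\zeta}$$
has boundary values of modulus at most $(2A+A^2)e^{-R^n/3}$. After multiplication by $e^{2\mathrm i\lfloor x_nW\rfloor\zeta}$ it is bounded and analytic in the upper half-plane. Since $2x_nWy_n=R^n/9\le2my_n$, the maximum principle gives
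$$|v_n(\theta+\mathrm iy_n)\,v_n(\theta+\pi+\mathrm iy_n)|\le(1+A)^2e^{-R^n/9}.$$
Thus, for each $\theta$, at least one of $a_n(\theta)$ and $a_n(\theta+\pi)$ equals $1$. Hence $\Delta_n\le\pi$, and Lemma 4.3(3) gives $\Lambda(x_n)\le CW$.

*Case 2.* $\delta<\delta_0$. Then $p$ is finite, so $u$ and all $v_j$ are entire. We have $u'=\mathrm ifu$, where
$$f(\zeta)=m-D(-\zeta)=\mathrm{const}\cdot e^{-\mathrm id\zeta}\prod_{l=1}^{2d}(e^{\mathrm i\zeta}-z_l),\qquad0\le d<p.$$
Let $n\ge1$ be minimal with $x_n\ge e^p$, so that $x_n\le R^2e^p$. Put $\sigma=y_n/p^2$. Let $E$ be the set of $\theta$ such that
$$|f(\theta)|\le2R^n/\sigma=36p^2x_nW\qquad\text{or}\qquad\min_l|e^{\mathrm i\theta}-z_l|\le20p\sigma .$$
By (3.1) and (4.2), its measure in one period satisfies
$$|E|\le C(36p^2R^2e^p)^{1/p}\delta+Cp^2\sigma\le C\delta .$$

Fix $\theta\notin E$. In the disc $|\zeta-\theta|\le\sigma$, the factorisation of $f$ gives
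$$|f(\zeta)/f(\theta)-1|\le e^{p\sigma}\bigl(1+\tfrac1{10p}\bigr)^{2p}-1<\tfrac12 .$$
So in this disc $\operatorname{Re}f$ has constant sign and modulus at least $R^n/\sigma$. Note also that
$$\log|u(x+\mathrm iy)|=-\int_0^y\operatorname{Re}f(x+\mathrm i\eta)\,\mathrm d\eta.$$
We claim that
$$|v_n(\theta+\mathrm i\sigma/2)|\le Be^{-\gamma_1R^n/3}. \tag{4.6}$$

Suppose first that $f(\theta)>0$. Then $|u|\le1$ in the upper half-disc, and $|u(\theta+\mathrm i\sigma/2)|\le e^{-R^n/2}$. By (4.4) and (4.5), $|u-v_n|$ is at most $2+2A$ in this half-disc and at most $Ae^{-R^n/3}$ on its diameter. The two-constants theorem, applied to $u-v_n$, gives (4.6).

Suppose now that $f(\theta)<0$. Then $|u|\le1$ in the lower half-disc, and $|u|\le e^{-R^n/2}$ where $\operatorname{Im}\zeta\le-\sigma/2$. By (4.4) and (4.5), $|v_n|\le B$ in the whole disc, and $|v_n|\le Be^{-R^n/3}$ on the boundary arc $\operatorname{Im}\zeta\le-\sigma/2$. The two-constants theorem again gives (4.6).

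By (4.6) and Lemma A.1, $a_n(\theta)$ is at least the average of $\mathbf 1_{E^c}$ over $[\theta-y_n,\theta+y_n]$, for every $\theta$. Hence $\Delta_n\le|E|\le C\delta$. Choose $\delta_0$ so that this is at most $\pi$. Lemma 4.3(3) then gives $\Lambda(e^p)\le\Lambda(x_n)\le CW\delta$. ∎

## 5. Measures with Optimal Edge Width

**Theorem 5.1.** Let $\omega$ be a gauge, $L\ge2$ an integer and $p\in\{2,4,\dots,\infty\}$. There is a real, finitely supported $t\in\mathcal T_p$ satisfying (1.1) with
$$W\le CL^{1/(p+1)}\Lambda(\min(L,e^p)).$$
It has $D(0)=L$ and obeys the non-degeneracy condition of [AK], namely $\sum n^2t_n\sin n\theta>0$ on $(0,\pi)$.

For the minimal multicritical measure, $-D'$ is a multiple of $\sin^{p-1}\theta$ (compare [BBW, §1.3]). We replace this monomial by a polynomial whose rate of growth is adapted to the gauge.

Put $r(x)=\omega(x)/x$ and $\Theta(x)=x/r(x)$. Then $\Theta$ is increasing, and $\Theta(ax)\le a^2\Theta(x)$ for $a\ge1$.

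**Lemma 5.2.** For each finite even $p\ge2$ there is an even polynomial $\Psi$ of degree $p$, with non-negative coefficients, such that $\Psi(0)=1$, $\Psi'(1)\le40$ and, for $x\ge0$,
$$\Psi'(x)\le C_0\,\Theta(\Psi(x)),\qquad\Psi(x)\ge x^2,\qquad\Psi(x)\ge1+(x/S)^p .$$
Here $C_0=400$ and $S=e\Lambda(e^p)\ge1$.

*Proof.* For $p=2$ take $\Psi=1+x^2$. Now let $p\ge4$, and put
$$r_j=r(e^j),\qquad s_j=r_0+\dots+r_j,\qquad\nu_j=s_j/r_j,\qquad n_j=2\lceil2\nu_j\rceil .$$
Then $\nu_0=1$. Since $r_j/e\le r_{j+1}\le r_j$, we have $\nu_j+1\le\nu_{j+1}\le4\nu_j$.

Let $q$ be the largest index with $n_q\le p$, and redefine $n_q=p$. Then $q<p$, and $4\nu_j\le n_j\le24\nu_j$ for $j\le q$. Define
$$\Psi=1+\sum_{j=0}^qT_j,\qquad T_j(x)=e^j(x/s_j)^{n_j}.$$
The term $T_0=x^{n_0}$ gives $\Psi\ge x^2$. Since $r_j\le e\int_{e^j}^{e^{j+1}}r(x)\,\mathrm dx/x$, we have $s_q\le S$. So the term $T_q$ gives the other lower bound.

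For $k\le j\le q$ we have $s_k/s_j\le1-(j-k)/\nu_j$ and $n_j-1\ge3\nu_j$. Therefore
$$\sum_{j=k}^qT_j'(s_k)\le24\sum_{j\ge k}\Theta(e^j)e^{-3(j-k)}\le40\,\Theta(e^k). \tag{5.1}$$
For $k=0$ this says that $\Psi'(1)\le40$.

Given $x\ge0$, let $k$ be the number of indices $j\le q$ with $s_j\le x$. Then $\Psi(x)\ge e^{k-1}$. By (5.1), the terms with $j\ge k$ contribute at most $40e^2\Theta(\Psi(x))$ to $\Psi'(x)$. For $j<k$,
$$T_j'(x)=n_jT_j(x)/x\le24T_j(x)/r_j\le24T_j(x)/r(\Psi(x)),$$
so these terms contribute at most $24\Theta(\Psi(x))$. ∎

Let $v=\Psi(x)$. As long as $\Psi\le2v$, we have $\Psi'\le4C_0v/r(v)$. So $\Psi$ needs a distance of at least $r(v)/(4C_0)$ to double, and
$$\Psi'\bigl(x+r(v)/(4C_0)\bigr)\le4C_0v/r(v). \tag{5.2}$$

*Proof of Theorem 5.1.* It suffices to obtain $W\le CL^{1/(p+1)}\Lambda(e^p)$ for every finite $p$. Indeed, if $p\ge\log L$, we use instead the least even integer $p'\ge\log L$. Then $L^{1/(p'+1)}\le e$ and $\Lambda(e^{p'})\le\Lambda(L)+2\le C\Lambda(L)$.

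For $w>0$, define real numbers $t_1,t_3,\dots,t_{p-1}$ by
$$4\sum_{n\text{ odd}}n^2t_n\sin n\theta=w^2\Psi'(w\sin\theta). \tag{5.3}$$
This is possible because $\Psi'$ is an odd polynomial of degree $p-1$. The right-hand side equals $-D'(\theta)$ and is positive on $(0,\pi)$.

Since $D(\pi/2)=0$, we have $D(0)=w^2\int_0^{\pi/2}\Psi'(w\sin\theta)\,\mathrm d\theta$. By continuity we can choose $w$ so that $D(0)=L$. Put $f=L-D$ and $v(\theta)=\Psi(w\sin\theta)$. Inserting a factor $\cos\phi\le1$ in $f(\theta)=\int_0^\theta w^2\Psi'(w\sin\phi)\,\mathrm d\phi$, and using evenness, we get
$$f(\theta)\ge w(v(\theta)-1)\qquad(|\theta|\le\pi). \tag{5.4}$$
At $\theta=\pi/2$ this gives $L\ge w^{p+1}/S^p$. On the other hand, if $w\le1$ then $2\le L\le20\pi w^2$. Thus
$$\tfrac16\le w\le SL^{1/(p+1)}. \tag{5.5}$$

*The right tail.* The function $\varphi(\zeta)=L\zeta-\Phi(\zeta)$ is odd and entire, with $\varphi'=f$ and $\varphi''(\zeta)=w^2\Psi'(w\sin\zeta)$. For integers $k\ge0$,
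$$J(L+k)=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i(\varphi(\zeta)+k\zeta)}\,\mathrm d\zeta .$$
The integrand is periodic, so we may move the path to
$$\zeta=\theta+\mathrm iy(\theta),\qquad y(\theta)=\kappa\,r(v(\theta))/w,\qquad\kappa=1/(8C_0).$$
We have $y\le1$. By (4.1), $r$ is locally Lipschitz with $|r'(v)|\le r(v)/v$ almost everywhere. Lemma 5.2 then gives $|y'|\le\kappa C_0$.

For $0\le\eta\le y$ we have $w|\sin(\theta+\mathrm i\eta)|\le w|\sin\theta|+r(v)/(4C_0)$. Since $\Psi'$ has non-negative coefficients, (5.2) gives $|\varphi''(\theta+\mathrm i\eta)|\le4C_0w^2v/r(v)$. Taylor's formula and (5.4) now yield, along the path,
$$\operatorname{Im}(\varphi(\zeta)+k\zeta)\ge y\Bigl(w(v-1)-\frac{wv}4+k\Bigr)\ge\frac\kappa2\,r(v)\Bigl(v+\frac kw\Bigr)-\kappa\ge\frac\kappa2\,\omega\Bigl(v+\frac kw\Bigr)-\kappa .$$
Moreover,
$$2\omega(v+k/w)\ge\sqrt v+\omega(1+k/w)\ge w|\sin\theta|+\omega(1+k/w).$$
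Integrating in $\theta$, we obtain
$$|J(L+k)|\le Cw^{-1}e^{-c\,\omega(1+k/w)}.$$
Using (2.2) and $\omega(x)\ge\sqrt x$, we conclude that for $x\ge1$,
$$\mathbb P(\lambda_1>L+xw)\le\sum_{k>xw}k|J(L+k)|^2\le Ce^{-c\,\omega(x)}.$$

*The left tail.* For $|\theta|\le1/w$ we have $|D'(\theta)|\le40w^2$, and so $|D(\theta)-L|\le40w$. Lemma 2.3, with $\ell=1/(6w)$ and $h=40w$, gives
$$\mathbb P(\lambda_1<L-xw)\le Ce^{-cx}\le Ce^{-c\,\omega(x)}.$$

Since $\omega(ax)\ge\sqrt a\,\omega(x)$, these two bounds imply (1.1) with $W=aw$ for a large absolute constant $a$. The theorem follows from (5.5). ∎

**Remark 5.3.** For $\omega(x)=\sqrt x$ we have $\Lambda\le2$. In this case Theorem 5.1 gives a measure under which some integer within $CL^{1/(p+1)}$ of $L$ is the largest part with probability at least $cL^{-1/(p+1)}$. In this sense Theorem 3.1 is sharp, uniformly in $p$.

## 6. Sharp Threshold for Exponential Moments

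**Theorem 6.1.** Let $(W_L)_{L\ge2}$ be positive numbers. There exist $t^{(L)}\in\mathcal T_\infty$ with
$$\sup_L\mathbb E\,e^{|\lambda_1-L|/W_L}<\infty$$
if and only if $\pi^2W_L-\log L+\log\log L$ is bounded below. In that case the $t^{(L)}$ can be taken real and finitely supported.

*Proof.* Only large $L$ matter, since $t=0$ may be used for the others. Write
$$W=W_L,\qquad s=\frac1{2W},\qquad\alpha=Ls\,e^{-\pi^2/(2s)}.$$
The number $\alpha$ is decreasing in $W$, and the condition of the theorem is equivalent to the boundedness of $\alpha$. In this proof $u_k=J(L+k)$ and $u(\zeta)=\sum_ku_ke^{-\mathrm ik\zeta}$.

*Necessity.* Suppose that the exponential moments are at most $A$, and allow constants to depend on $A$. Then (1.1) holds with $\omega(x)=x$ and width $(1+\log A)W$. By Theorem 4.1, $W\ge c\log L\ge1$. We may assume $W\le\log L$, since otherwise $\alpha\le1$.

Put $n=\lceil W\log(20A)\rceil<L$, so that $\mathbb P(|\lambda_1-L|>n)\le\frac1{20}$. By (2.4), $N(L+n)\le0.15$. As in Lemma 4.2, it follows that $\rho(L-n)\ge0.8/(2n+1)$, and hence
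$$\sum_k|u_k|^2e^{sk}\ge e^{-sn}\rho(L-n)\ge cs. \tag{6.1}$$
By (2.2) and (2.4), we also have
$$\frac c{s^2}\sum_{k\ge2n}|u_k|^2e^{2sk}\le\sum_{j\ge n}e^{2sj}N(L+j)\le3\sum_{j\ge n}e^{2sj}\,\mathbb P(\lambda_1>L+j)\le\frac Cs. \tag{6.2}$$
In particular, $u$ is analytic in the strip $0<\operatorname{Im}\zeta<s$, with bounded $L^2$ norms over horizontal periods.

Let $\tilde u$ be the part of $u$ with $k\ge2n$. By (6.2) and the Cauchy–Schwarz inequality, $|\tilde u|\le C$ on the real line. The maximum principle then gives $|u-\tilde u|\le Ce^{2ns}\le C$ up to height $s$. Thus
$$\log^+|u(\phi+\mathrm is)|\le C+|\tilde u(\phi+\mathrm is)|^2,\qquad\int_0^{2\pi}|\tilde u(\phi+\mathrm is)|^2\,\mathrm d\phi\le Cs .$$
The Poisson kernel at mid-height has mass $\frac12$, and its $2\pi$-periodisation is at most $C/s$. Since $|u|=1$ on the real line, Fact (b) of Appendix A gives
$$\log|u(\theta+\mathrm is/2)|\le C-G(\theta),\qquad G(\theta)=\int_{\mathbb R}\frac{g(\phi)\,\mathrm d\phi}{2s\cosh(\pi(\theta-\phi)/s)},$$
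where $g(\phi)=\log^-|u(\phi+\mathrm is)|\ge0$.

The identity $u(\zeta)u(\zeta+\pi)=(-1)^Le^{2\mathrm iL\zeta}$ holds almost everywhere on the real line. Comparing Fourier coefficients shows that it also holds almost everywhere on $\operatorname{Im}\zeta=s$. Therefore $g$ is integrable over a period, and
$$g(\phi)+g(\phi+\pi)\ge2Ls\qquad\text{a.e.}$$

Let $\theta_0$ minimise $G$, and let $d=|\theta-\theta_0|\le\pi$. Consider the two points $(\theta+\theta_0)/2\pm\pi/2$. They differ by $\pi$; one is at distance $(\pi-d)/2$ from $\theta$, and the other is at the same distance from $\theta_0$. Restricting the integrals to the $s$-neighbourhoods of these points gives
$$2G(\theta)\ge G(\theta)+G(\theta_0)\ge cLs\,e^{-\pi(\pi-d)/(2s)}=c\,\alpha\,e^{\pi d/(2s)}.$$
Using $e^{-2G}\le1/G$, we find
$$\sum_k|u_k|^2e^{sk}=\frac1{2\pi}\int_0^{2\pi}|u(\theta+\mathrm is/2)|^2\,\mathrm d\theta\le\frac{Cs}\alpha .$$
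Comparison with (6.1) gives $\alpha\le C$.

*Sufficiency.* Suppose that $\alpha$ is bounded, and allow constants to depend on the bound. Replacing $W$ with $\min(W,\log L)$ keeps $\alpha$ bounded. We may therefore assume that $s\to0$ and $Ls^3\ge1$.

Let $\chi$ be a Fejér mean of $\operatorname{sgn}\cos\theta$. It contains only odd cosine harmonics, and $|\chi|\le1$. By dominated convergence, we can take its order so large that
$$\int_{\mathbb R}e^{-\pi|\phi|/s}(1-\chi(\phi))\,\mathrm d\phi\le2s\,e^{-\pi^2/(2s)}. \tag{6.3}$$
Define $t$ by
$$4\sum_{n\text{ odd}}t_n\sinh(ns)\cos n\theta=(Ls-s^{-2})\chi(\theta)+s^{-2}\cos\theta .$$
The harmonic function
$$H(\theta+\mathrm iy)=-\log|u(\theta+\mathrm iy)|=Ly-4\sum_{n\text{ odd}}t_n\sinh(ny)\cos n\theta$$
vanishes on the real line, and at height $s$ it equals
$$g(\theta)=(Ls-s^{-2})(1-\chi(\theta))+s^{-2}(1-\cos\theta).$$
Hence $\sum_k|u_k|^2e^{2sk}=\frac1{2\pi}\int_{-\pi}^\pi e^{-2g}\le Cs$. By (2.2),
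$$\mathbb E\,e^{2s(\lambda_1-L)}\le1+\sum_{j\ge1}e^{2sj}\rho(L+j)\le1+\frac Cs\sum_{k\ge1}|u_k|^2e^{2sk}\le C .$$

For the left tail, we differentiate the Poisson formula for $H$ at $y=0$. Together with (6.3), this gives
$$0\le L-D(\theta)=\frac\pi{2s^2}\int_{\mathbb R}\frac{g(\phi)\,\mathrm d\phi}{1+\cosh(\pi(\theta-\phi)/s)}\le\frac{C(1+\alpha)}s\,e^{\pi|\theta|/s}.$$
So Lemma 2.3 applies with $\ell=32\pi s$ and $h=C/s$, and yields $\mathbb P(\lambda_1<L-C/s-x)\le e^{-4sx}$ for $x\ge0$. Therefore $\mathbb E\,e^{2s(L-\lambda_1)}\le C$. Since $2s=1/W$, the proof is complete. ∎

## Appendix A. Harmonic Measure Estimates

Consider a horizontal strip of width $s$ and a point at distance $d$ from one of its sides. The density of harmonic measure on that side, at horizontal displacement $x$, is the Poisson kernel
$$\frac1{2s}\,\frac{\sin(\pi d/s)}{\cosh(\pi x/s)-\cos(\pi d/s)}. \tag{A.1}$$
We use three standard consequences of the maximum principle.

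(a) Suppose that a function is non-negative and superharmonic in a strip, and remains so across one of its sides. Then it dominates the Poisson integral of its values on that side.

(b) Suppose that $u$ is periodic and analytic in a strip, with bounded $L^2$ norms over horizontal periods. Then $\log|u|$ is at most the Poisson integral of its boundary values.

(c) (Two-constants theorem.) Suppose that $g$ is analytic near a closed disc or half-disc, with $|g|\le M$ there. If $|g|\le Me^{-T}$ on a boundary arc, where $T\ge0$, then $|g(\zeta)|\le Me^{-\gamma T}$. Here $\gamma$ is the harmonic measure of the arc at $\zeta$.

Let $\gamma_1$ be the smaller of two harmonic measures at the point $\mathrm i/2$: that of the diameter in the upper unit half-disc, and that of the arc $\operatorname{Im}\zeta\le-\frac12$ in the unit disc.

**Lemma A.1.** There is an absolute constant $\gamma_0\in(0,1]$ with the following property. If $H\ge0$ is superharmonic in $0<\operatorname{Im}\zeta<3Y$ and $0<\eta\le Y$, then
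$$H(\theta+\mathrm iY)\ge\frac{\gamma_0}{2Y}\int_{\theta-Y}^{\theta+Y}H(\phi+\mathrm i\eta)\,\mathrm d\phi .$$

*Proof.* Apply (a) to the lower side of the strip $\eta<\operatorname{Im}\zeta<3Y$, at a point of height $2Y$. Here $2Y\le s\le3Y$ and $\frac12\le d/s\le\frac23$, so (A.1) is at least $c/Y$ for $|x|\le2Y$. Hence
$$H(\theta'+2\mathrm iY)\ge\frac cY\int_{\theta-Y}^{\theta+Y}H(\phi+\mathrm i\eta)\,\mathrm d\phi\qquad\text{for }|\theta'-\theta|\le Y.$$
Now apply (a) to the upper side of the strip $0<\operatorname{Im}\zeta<2Y$, at the point $\theta+\mathrm iY$. ∎
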